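\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{A short convergence proof for the inexact gradient method\\ arising from incremental data compression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Li, Singler, and He proved that an inexact gradient method, designed for PDE-constrained optimization with compressed data, keeps the convergence rate of the usual gradient method on convex problems, up to two additive error terms and a termination alternative. We give a simpler proof of their theorem. We measure the distance to the minimizer along an auxiliary sequence driven by the true gradients, so that the iterates never have to be bounded. One descent estimate and one telescoping sum then suffice. The argument also gives a stronger conclusion under the same hypotheses: both error terms and the termination alternative can be removed. An explicit example shows that the constants are optimal in the limit of small step sizes.
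\end{abstract}

\section{Introduction}

In optimization with a time-dependent PDE constraint, each gradient comes from an adjoint equation that reads the forward solution in reverse order. For large simulations this solution does not fit in memory. One can recompute it from checkpoints \cite{GW}, or compress it as it is produced by incremental proper orthogonal decomposition (iPOD) \cite{Brand,FS}. Compression perturbs every gradient, and one needs to know whether the optimization is slowed down as a result. Li, Singler, and He \cite{LSH} studied this question. Their main convergence result \cite[Theorem 11]{LSH} treats convex objective functions in a Hilbert space, and it is the subject of this paper.

There are many analyses of gradient methods with errors, see e.g., \cite{dA,DGN,SLB,VGDS,VG,ST,BCS}. For convex functions and absolute errors, the usual argument expands the squared distance from an iterate to a minimizer. This produces an inner product of the gradient error with the position of the iterate, so a bound on the iterates is needed. Such a bound can be assumed, through a bounded feasible set \cite{dA} or, as in the recent survey \cite{BCS}, a bounded level set. It can also be proved separately, by solving a nonlinear recursion \cite{SLB} or by showing that the iterates stay in a ball until a stopping rule applies \cite{VGDS,LSH}. Recently, Sangsiri and Tao \cite{ST} used a stopping test on the computed gradient to reach an objective gap proportional to the error level.

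We avoid the troublesome inner product altogether. First, we observe that the hypothesis of \cite{LSH} forces each step to lower the objective function by at least the product of the step size, the error level, and the gradient norm. Second, we run the classical argument for exact gradients \cite{BG,GG} along an auxiliary sequence from which the errors have been removed. The only new term is paid for by the decrease from the first step. Auxiliary sequences of this kind are known as perturbed or virtual iterates, and we borrow them from work on asynchronous methods and error feedback \cite{MPP,SK}. Our contribution is the cancellation between the two steps. To our knowledge, the resulting bound without error terms has not been recorded before.

Section \ref{sec:pre} lists the elementary facts that we use. Section \ref{sec:method} describes the method and states the theorem of \cite{LSH}. Section \ref{sec:analysis} contains the proof, Section \ref{sec:test} tests the constants on an example, and Section \ref{sec:end} concludes.

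\section{Preliminaries}\label{sec:pre}

Throughout, $X$ is a real Hilbert space with inner product $(\cdot,\cdot)$ and norm $\|\cdot\|$, and $J:X\to\mathbb{R}$ is differentiable with gradient $\nabla J$.

\begin{definition}
For $L>0$, we call $J$ an $L$-descent function when
\begin{equation}\label{eq:L}
J(w)\le J(x)+(\nabla J(x),w-x)+\frac L2\|w-x\|^2\qquad\forall x,w\in X.
\end{equation}
\end{definition}

We need only two other facts about $J$. The gradient vanishes at a minimizer, and a convex $J$ lies above its tangent planes:
\begin{equation}\label{eq:convex}
J(x)+(\nabla J(x),w-x)\le J(w)\qquad\forall x,w\in X.
\end{equation}

\section{The inexact gradient method with compressed data}\label{sec:method}

In the data assimilation problem of \cite{LSH}, the unknown $x$ is the initial condition of a PDE, and $J(x)$ is a regularized misfit between the solution and the observations. When the adjoint equation is solved with iPOD data, steepest descent with step size $\kappa$ takes the form
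\begin{equation}\label{eq:method}
x^{(i+1)}=x^{(i)}-\kappa\big(g^{(i)}+\xi^{(i)}\big),\qquad g^{(i)}=\nabla J(x^{(i)}),
\end{equation}
with a gradient error $\xi^{(i)}$. Theorems 6--8 of \cite{LSH} relate the size of $\xi^{(i)}$ to the iPOD truncations. The convergence theorem is independent of those estimates, and below the $\xi^{(i)}$ are arbitrary vectors subject to the stated bounds.

For a minimizer $x^\star$ of $J$ and $0<\kappa\le 1/L$, we write
\[
R=\|x^{(0)}-x^\star\|,\qquad \Delta_i=J(x^{(i)})-J(x^\star),\qquad
c=\frac{2-\kappa L}{4-\kappa L}\in\Big[\frac13,\frac12\Big).
\]

\begin{theorem}[{Li, Singler, and He \cite[Theorem 11]{LSH}}]\label{thm:LSH}
Let $J$ be differentiable, convex, and $L$-descent, with a minimizer $x^\star$. Consider \eqref{eq:method} with $0<\kappa<1/L$, and let $\eta=1-\kappa L$ and $k\ge1$.
\begin{enumerate}
\item[(a)] If $\|\xi^{(i)}\|<c\|g^{(i)}\|$ for $0\le i<k$, then $J(x^{(i+1)})<J(x^{(i)})$ for these $i$.
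\item[(b)] If $\|\xi^{(i)}\|\le\epsilon<c\|g^{(i)}\|$ for $0\le i<k$, and $\delta\ge R\epsilon+\kappa\epsilon^2/(2\eta)>0$, then either $\Delta_i<\delta$ for some $i$, or
\begin{equation}\label{eq:old}
\Delta_k\le\frac{R^2}{2k\kappa}+R\epsilon+\frac{\kappa\epsilon^2}{2\eta}.
\end{equation}
\end{enumerate}
\end{theorem}

\section{Analysis for convex objective functions}\label{sec:analysis}

\subsection{Convergence analysis}

We prove the following statement. It contains Theorem \ref{thm:LSH}, since \eqref{eq:new} implies \eqref{eq:old} whatever the value of $\delta$.

\begin{theorem}\label{thm:main}
Let $J$ be differentiable, convex, and $L$-descent, with a minimizer $x^\star$. Consider \eqref{eq:method} with $0<\kappa\le 1/L$, and let $k\ge1$.
\begin{enumerate}
\item[(a)] Every step with $\|\xi^{(i)}\|<c\|g^{(i)}\|$ satisfies $J(x^{(i+1)})<J(x^{(i)})$.
\item[(b)] If $\|\xi^{(i)}\|\le\epsilon<c\|g^{(i)}\|$ for $0\le i<k$, then
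\begin{equation}\label{eq:new}
J(x^{(k)})-J(x^\star)\le\frac{\|x^{(0)}-x^\star\|^2}{2k\kappa}.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
Fix a step $i$ with $\|\xi^{(i)}\|\le\epsilon<c\|g^{(i)}\|$, and abbreviate $g=g^{(i)}$ and $\xi=\xi^{(i)}$.

First, we estimate the decrease of $J$. The condition $\epsilon<c\|g\|$ is equivalent to $(1-\frac{\kappa L}{2})(\|g\|-\epsilon)>\epsilon$. Both $|(g,\xi)|$ and $\|\xi\|^2$ are at most $\epsilon\|g\|$, so \eqref{eq:L} gives
\begin{equation}\label{eq:decrease}
\begin{split}
\Delta_i-\Delta_{i+1}
&\ge\kappa\Big[\big(1-\tfrac{\kappa L}{2}\big)\|g\|^2+(1-\kappa L)(g,\xi)-\tfrac{\kappa L}{2}\|\xi\|^2\Big]\\
&\ge\kappa\big(1-\tfrac{\kappa L}{2}\big)\big(\|g\|-\epsilon\big)\|g\|>\kappa\epsilon\|g\|.
\end{split}
\end{equation}
The choice $\epsilon=\|\xi\|$ proves (a).

Second, for (b), define $y^{(0)}=x^{(0)}$ and $y^{(j+1)}=y^{(j)}-\kappa g^{(j)}$. Then $y^{(i)}-x^{(i)}=\kappa\sum_{j<i}\xi^{(j)}$, so by \eqref{eq:decrease},
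\begin{equation}\label{eq:drift}
(g,x^{(i)}-y^{(i)})\le i\kappa\epsilon\|g\|\le i(\Delta_i-\Delta_{i+1}).
\end{equation}
For $w=x^\star+\kappa g$, inequality \eqref{eq:convex} at $x^{(i)}$ and inequality \eqref{eq:L} at $x^\star$ yield
\[
J(x^{(i)})+(g,w-x^{(i)})\le J(w)\le J(x^\star)+\tfrac\kappa2\|g\|^2.
\]
Therefore
\begin{equation}\label{eq:step}
\begin{split}
\Delta_{i+1}\le\Delta_i&\le(g,x^{(i)}-x^\star)-\tfrac\kappa2\|g\|^2\\
&=\frac{\|y^{(i)}-x^\star\|^2-\|y^{(i+1)}-x^\star\|^2}{2\kappa}+(g,x^{(i)}-y^{(i)}).
\end{split}
\end{equation}
Inserting \eqref{eq:drift}, we obtain
\[
(i+1)\Delta_{i+1}-i\Delta_i\le\frac{\|y^{(i)}-x^\star\|^2-\|y^{(i+1)}-x^\star\|^2}{2\kappa}.
\]
The sum over $0\le i<k$ telescopes and gives $k\Delta_k\le R^2/(2\kappa)$.
\end{proof}

\begin{remark}
The proof in \cite{LSH} also begins with a descent estimate and ends with a telescoping sum. In between, it splits the change of $\|x^{(i)}-x^\star\|^2$ into five terms, applies Young's inequality with the parameter $\eta$, and shows by induction that $\|x^{(i)}-x^\star\|\le R$ as long as $\Delta_i\ge\delta$. These steps are the source of the error terms, of the restriction $\kappa\ne1/L$, and of the termination alternative. They become unnecessary here because \eqref{eq:drift} uses the size of the decrease, whereas the telescoping sum in \cite{LSH} uses only its sign.
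\end{remark}

\begin{remark}
The proof shows that $i\Delta_i+\|y^{(i)}-x^\star\|^2/(2\kappa)$ does not increase. For exact gradients $y^{(i)}=x^{(i)}$, and this is the classical energy of \cite{BG,GG}. The bound \eqref{eq:new} coincides with the standard one for exact gradients \cite[Theorem 3.4]{GG}. The upper bound on $\Delta_i$ in \eqref{eq:step}, which we derived in place, is a case of \cite[Theorem 2.1.5]{Nes}, and the identity following it is the basic expansion of \cite{MPP}. The sequence $y^{(i)}$ serves only the analysis and is never computed.
\end{remark}

\subsection{Termination analysis}

Theorem \ref{thm:main} does not say that a fixed error level allows arbitrary accuracy. For $\epsilon>0$, its hypothesis can hold for only finitely many steps. The next result makes this precise and shows how to verify the hypothesis from computed quantities. Stopping tests of this type appear in \cite{PKS}, and the threshold $4\epsilon$ is also used in \cite{ST}.

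\begin{corollary}\label{cor:stop}
Let $J$ and $\kappa$ be as in Theorem \ref{thm:main}, let $\epsilon>0$, and assume only that $\|\xi^{(i)}\|\le\epsilon$ for all $i$. Let $K$ be the first index with $\|g^{(K)}+\xi^{(K)}\|\le4\epsilon$. Then $K\le 1+R/(\kappa\epsilon)$, the bound \eqref{eq:new} holds for $1\le k\le K$, and $\|g^{(K)}\|\le5\epsilon$.
\end{corollary}

\begin{proof}
Allow $K=\infty$ for the moment, and take an integer $k$ with $1\le k\le K$. For $i<k$ we have $\|g^{(i)}\|>3\epsilon\ge\epsilon/c$, so Theorem \ref{thm:main} applies. With $m=\lceil k/2\rceil$, inequalities \eqref{eq:decrease} and \eqref{eq:new} give
\[
3\kappa\epsilon^2(k-m)\le\Delta_m\le\frac{R^2}{2m\kappa}.
\]
Since $m(k-m)\ge(k-1)^2/4$, we get $k\le1+R/(\kappa\epsilon)$, which bounds $K$. The estimate for $g^{(K)}$ follows from the triangle inequality.
\end{proof}

\begin{remark}
Algorithm 3 of \cite{LSH} stops when $\kappa$ times the norm of the computed gradient is at most $\mathtt{tol}_{sd}$. If the compression keeps the gradient error below $\mathtt{tol}_{sd}/(4\kappa)$, then by Corollary \ref{cor:stop} the bound \eqref{eq:new} holds until this test is first met. This rule requires no knowledge of $R$ or $J(x^\star)$.
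\end{remark}

\section{Sharpness test}\label{sec:test}

We examine the constants on the Huber function, the known worst case for the exact gradient method \cite{DT}. Let $X=\mathbb{R}$ and
\[
J(x)=\begin{cases}
\frac L2x^2&\text{if }|x|\le 1/L,\\[2pt]
|x|-\frac1{2L}&\text{if }|x|>1/L.
\end{cases}
\]
Its derivative is nondecreasing and $L$-Lipschitz, so $J$ is convex and $L$-descent, with $x^\star=0$. Fix $k\ge1$ and $0<\epsilon<1$, and choose
\[
\xi^{(i)}=-\epsilon,\qquad x^{(0)}=R=2k\kappa(1-\epsilon)+1/L.
\]
For $0\le i\le k$ we have $x^{(i)}=R-i\kappa(1-\epsilon)>1/L$ and $g^{(i)}=1$. Hence $\Delta_k=R/2$, and
\begin{equation}\label{eq:ratio}
\frac{\Delta_k}{R^2/(2k\kappa)}=\frac{1}{2(1-\epsilon)+1/(k\kappa L)}\longrightarrow\frac1{2(1-\epsilon)}\qquad\text{as }k\to\infty.
\end{equation}

For $\epsilon<c$ the hypotheses of Theorem \ref{thm:main} hold, and the limit in \eqref{eq:ratio} approaches $1-\kappa L/4$ as $\epsilon\uparrow c$. Thus the right side of \eqref{eq:new} cannot be multiplied by any constant smaller than $1-\kappa L/4$. For $\epsilon>1/2$ the limit exceeds $1$, so Theorem \ref{thm:main}(b) becomes false if $c$ is replaced by any number greater than $1/2$. Since $c\to1/2$ as $\kappa L\to0$, both constants in Theorem \ref{thm:main}(b) are optimal in this limit.

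\section{Conclusion}\label{sec:end}

We proved the convex convergence theorem of Li, Singler, and He from one descent estimate and one telescoping sum, without bounding the iterates. Under their hypothesis on the gradient error, the inexact method obeys the standard bound of the exact method with no additional term. As in their theorem, the rate relies on a single error level $\epsilon$ that is small compared with all gradients met so far. It would be interesting to know whether an equally short argument exists when each error is compared only with the current gradient.

\end{document}
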